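# Forward-only Re-uploading of Haar-random Encodings Obeys the Standard Quantum Limit up to a Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** A highly expressive encoding makes the output of a quantum neural network, and its tangent kernel, nearly independent of the input. We determine, up to a logarithm, how far data re-uploading can undo this. Let the input be encoded in $B$ independent Haar-random unitaries of dimension $q$, and let the observable have norm at most one. We prove that every circuit that applies each unitary at most $L$ times, in the forward direction only, has output variance $O(L\log(2BL)/q)$. The other gates and the ancillas are unrestricted. For $L$ parallel encoding layers the bound is $O(L\log(2L)/q)$ at every width, and if $q\ge800L$ the weight of the output on high polynomial degrees decays exponentially. Repeating a single measurement already gives variance $\Omega(\min\{1,L/q\})$. If inverse uploads are allowed and $L\ge2$, the optimal variance is instead $\Theta(\min\{1,BL^2/q\})$. In particular, no balanced property of one Haar-random unitary can be predicted with probability $2/3$ from $o(q/\log q)$ forward queries. Our upper bounds are informative when $q$ is large compared with $L$, and do not cover single-qubit blocks.

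---

The quantum neural tangent kernel (QNTK) describes how a variational circuit responds to gradient descent [1]. Yu, Li, Ye, Lu, Han and Deng showed that it concentrates over the input space when the encoding is sufficiently expressive [2], as fidelity kernels do [3]. They treated global and product encodings that are applied once, ahead of the trainable circuit. They also asked how expressibility constrains the spectrum of the kernel and the learnability of wide networks.

The standard way to strengthen a model is to upload the data repeatedly, with trainable gates in between [4,5]. This might overcome concentration in two ways. The weak signals from successive uploads could add coherently, as in amplitude amplification. The signals from the many blocks of a wide encoding could add coherently too, as in entanglement-enhanced sensing.

Existing tools leave both possibilities open. Concentration of measure on the unitary group [6,7] bounds the variance by $O(BL^2/q)$. The path-recording method [8,9] has error $O(L^2/q)$ per unitary, so it stops at the same point. Bounds that do not deteriorate with width are known for locally scrambling circuits [10,11], but they require each random gate to be used once. Ceilings on Fourier coefficients of re-uploading models are given in Ref. [12].

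The closest work is that of Tang and Wright, who proved that amplitude amplification and estimation lose their quadratic speedup without inverses [13]. Related separations concern state distinguishing [14] and out-of-time-order correlators [15]. These results treat particular tasks, using instances constructed for the purpose.

Here we show that, for Haar-random blocks applied only forwards, neither kind of coherent addition gains more than a logarithm. This holds for every target function and every circuit. To our knowledge, it is the first such bound that remains nontrivial for $L\gg\sqrt q$, or for reused blocks with $B\gg q$. We also show that inverse uploads restore both gains in full.

***Expressibility of the encoding.***— An input is represented by $x=(W_1,\dots,W_B)$, where each *block* $W_i$ is a unitary on $m$ qubits and $q=2^m$. We assume maximal expressibility: over the data distribution, the blocks are independent and Haar distributed on $U(q)$. The global encoding of Ref. [2] has $B=1$, and its local encoding has $m=1$.

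A *network* is a finite circuit with a fixed initial state, any number of ancillas, and arbitrary data-independent gates. Noise, measurements and feed-forward are included by purification. An *upload* applies one $W_i$ to some $m$ qubits, possibly controlled by another qubit.

- A *forward-only network with $L$ uploads* depends on $x$ only through uploads, and uploads each block at most $L$ times, in any order.
- It is *layered* if the uploads form $L$ layers, in each of which they involve distinct blocks and disjoint qubits. This is the usual re-uploading architecture.

For the final state $\psi(x)$ and an observable $O$, write
$$
f(x)=\langle\psi(x)|O|\psi(x)\rangle,\qquad
\sigma^2=\mathbb E_x\langle\psi(x)|O^2|\psi(x)\rangle-(\mathbb E_xf)^2 .
$$
Thus $\sigma^2$ is the total variance of one shot, and $\operatorname{Var}f/\sigma^2$ is the fraction of it explained by the input. We always have $\operatorname{Var}f\le\sigma^2\le\|O\|^2$.

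***Quantum neural tangent kernel.***— Let each of the parameters $\theta_1,\dots,\theta_\Lambda$ enter a single Pauli rotation $e^{-i\theta_\lambda P_\lambda/2}$. The QNTK is
$$
K(x,x')=\sum_{\lambda=1}^\Lambda\partial_\lambda f(x)\,\partial_\lambda f(x').
$$
Let $\mathcal K$ be the integral operator with this kernel. In the lazy regime, its eigenvalues are the decay rates of the modes of the population error.

***Concentration under forward-only re-uploading.***— We begin with arbitrary orderings of the uploads.

**Theorem 1 (Arbitrary networks).** *For $B$ independent Haar-random blocks of dimension $q$, every forward-only network with $L$ uploads satisfies*
$$
\operatorname{Var}f\le\frac{76\,L\log_2(2BL)}{q}\,\sigma^2. \tag{1}
$$

*Proof outline.* The correlation of $f$ with a function $g$ is the overlap of the vector-valued functions $g\psi$ and $O\psi$. Expand both in Fourier series along a randomly chosen torus of $U(q)^B$. Forward uploads only raise frequencies, so $O\psi$ has no negative ones. A large overlap therefore requires the uploads to remove all the negative frequency of $g$. The network does not depend on the torus, and an uncertainty inequality shows that it removes only a fraction $O(L/q)$ on average. This bounds each dyadic range of degrees, and there are at most $\log_2(2BL)$ ranges. The full proof is in Sec. SII. ∎

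Tracking Fourier frequencies of an oracle follows Zhandry [16] and Tang and Wright [13]. Bounding the spectrum of a function by how rarely each variable is read has a classical precedent in the theorem of Schramm and Steif [17].

For layered networks the width disappears from the bound. Let $\mathcal D_k$ be the space of polynomials of total degree less than $k$ in the entries of the blocks, and less than $k$ in their complex conjugates. Distances are in $L^2$ of the data distribution.

**Theorem 2 (Layered networks).** *For any number of independent Haar-random blocks of dimension $q$, every layered forward-only network with $L$ layers satisfies*
$$
\operatorname{Var}f\le\frac{1400\,L\log_2(2L)}{q}\,\sigma^2. \tag{2}
$$
*If $q\ge800L$, then for every integer $k\ge2L$,*
$$
\operatorname{dist}(f,\mathcal D_k)^2\le6L\left(\frac{200L}{q}\right)^{k/(2L)}\sigma^2. \tag{3}
$$

*Proof outline.* A function of degree $k$ typically carries at least $k/2$ units of negative frequency, so some layer must remove $k/(2L)$ of them. The uncertainty inequality tensorizes over the blocks of a layer, even for entangled inputs. The number removed in one layer therefore has a Poisson-type tail. The full proof is in Sec. SIII. ∎

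These bounds hold at every parameter value, and hence throughout training.

**Corollary (Learnability and the QNTK).** *In the setting of Theorem 1, let $\|O\|\le1$. Let $\eta$ be the coefficient of $\sigma^2$ in (1), or in (2) for a layered network.*

1. *Every square-integrable target $y$ obeys $|\operatorname{Cov}(f,y)|\le\sqrt{\eta\operatorname{Var}y}$. A balanced $\pm1$ label is predicted with probability at most $(1+\sqrt\eta)/2$.*
2. *For independent inputs, $\Pr(|K(x,x')-\mathbb EK|\ge\epsilon)\le2\Lambda^2\eta/\epsilon^2$. The eigenvalues of $\mathcal K$ other than the largest sum to at most $\Lambda\eta$. Under the hypotheses of (3), the trace of $\mathcal K$ on $\mathcal D_k^\perp$ is at most $6\Lambda L(200L/q)^{k/(2L)}$.*
3. *With $S=\lfloor q/(152L\log_2(2Bq))\rfloor$, we have $\Pr(|f-\mathbb Ef|\ge\epsilon)\le6e^{-\epsilon\sqrt S/2}$.*

Several shots followed by arbitrary post-processing again form a forward-only network. A layered classifier with accuracy $2/3$ on any balanced label therefore needs $\Omega(q/\log q)$ encoding layers per prediction, counted over all shots, whatever its width. For $B=1$ this is a lower bound on all forward-only query algorithms.

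The variance bounds also tolerate imperfect expressibility. Suppose that no forward-only network with $2L$ uploads distinguishes the data distribution from the Haar one with total-variation advantage above $\mathcal M$. Then $\operatorname{Var}f\le\eta+4\mathcal M$ for $\|O\|\le1$ (Sec. SIV). If only uncontrolled uploads are used, independent unitary $2L$-designs have $\mathcal M=0$.

***Matching constructions.***— Let $\mathcal V_\to$ be the supremum of $\operatorname{Var}f$ over forward-only networks with $L$ uploads and $\|O\|\le1$. Define $\mathcal V_\leftrightarrow$ in the same way, allowing at most $L$ uses of $W_i$ and $W_i^\dagger$ together for each $i$.

**Theorem 3 (Sharpness and inverse uploads).** *There is an absolute constant $c>0$ such that, for independent Haar-random blocks:*

*(a) $\mathcal V_\to\ge c\min\{1,L/q\}$, and a layered network attains this.*

*(b) For $L\ge2$, $\;c\min\{1,BL^2/q\}\le\mathcal V_\leftrightarrow\le\min\{1,4BL^2/q\}$.*

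*(c) For fixed $q$ and $k$, networks with one forward layer, one inverse layer and $\|O\|=1$ attain $\operatorname{dist}(f,\mathcal D_k)^2\ge1/8-o(1)$ as $B\to\infty$.*

*Proof outline.* Part (a) uses repeated measurements. For the lower bounds in (b) and (c), each block is applied, coupled to a shared control qubit, and undone. A fixed reflection then makes the leaked amplitude identical in the two branches of the control, so phases from different blocks add coherently. The idea is akin to error-corrected sensing [18]. The full proof is in Sec. SV. ∎

For example, take $B=q$, so that each block has logarithmically many qubits. One forward layer and one inverse layer give constant variance. Forward layers alone need $\Omega(q/\log q)$ repetitions to do so.

***Discussion and Conclusion.***— For large Haar-random blocks, forward-only re-uploading produces at most logarithmically more signal variance than repeating one measurement. It can change which functions are represented, but it does not remove expressibility-induced concentration. When $q\ge800L$, layered networks also have a bias towards low degree that persists at infinite width. Both limitations disappear with inverse layers.

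For classical data the encoding circuit is known and can be inverted, which suggests including such layers in the architecture. When the data are unknown physical evolutions that cannot be reversed, the bounds apply to every protocol within the stated upload budget.

Three questions remain. We do not know whether the logarithms in (1) and (2) are necessary. Our constants make these bounds vacuous for small blocks, including the single-qubit encoding of Ref. [2]. Finally, correlated or structured blocks are covered only through the error term $\mathcal M$.

## References

[1] J. Liu, F. Tacchino, J. R. Glick, L. Jiang, and A. Mezzacapo, PRX Quantum **3**, 030323 (2022).

[2] L.-W. Yu, W. Li, Q. Ye, Z. Lu, Z. Han, and D.-L. Deng, *Expressibility-induced concentration of quantum neural tangent kernels*, arXiv:2311.04965.

[3] S. Thanasilp, S. Wang, M. Cerezo, and Z. Holmes, Nat. Commun. **15**, 5200 (2024).

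[4] A. Pérez-Salinas, A. Cervera-Lierta, E. Gil-Fuster, and J. I. Latorre, Quantum **4**, 226 (2020).

[5] M. Schuld, R. Sweke, and J. J. Meyer, Phys. Rev. A **103**, 032430 (2021).

[6] E. S. Meckes, *The Random Matrix Theory of the Classical Compact Groups* (Cambridge University Press, 2019).

[7] W. Kretschmer, *Quantum pseudorandomness and classical complexity*, arXiv:2103.09320.

[8] F. Ma and H.-Y. Huang, *How to construct random unitaries*, arXiv:2410.10116.

[9] P. Ananth, J. Bostanci, A. Gulati, and Y.-T. Lin, *Pseudorandomness in the (inverseless) Haar random oracle model*, arXiv:2410.19320.

[10] H.-Y. Huang, S. Chen, and J. Preskill, PRX Quantum **4**, 040337 (2023).

[11] A. Angrisani, A. Schmidhuber, M. S. Rudolph, M. Cerezo, Z. Holmes, and H.-Y. Huang, *Classically estimating observables of noiseless quantum circuits*, arXiv:2409.01706.

[12] P. Sulimov and C. Lehmann, *Hidden selection rules and amplitude ceilings in quantum Fourier models*, arXiv:2611.01314.

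[13] E. Tang and J. Wright, *Amplitude amplification and estimation require inverses*, arXiv:2507.23787.

[14] E. Wang, J. Carolan, and A. M. Childs, *On state distinguishing without inverse queries*, arXiv:2610.05389.

[15] J. Cotler, T. Schuster, and M. Mohseni, Phys. Rev. A **108**, 062608 (2023).

[16] M. Zhandry, *How to record quantum queries, and applications to quantum indifferentiability*, CRYPTO 2019.

[17] O. Schramm and J. E. Steif, Ann. Math. **171**, 619 (2010).

[18] E. M. Kessler, I. Lovchinsky, A. O. Sushkov, and M. D. Lukin, Phys. Rev. Lett. **112**, 150802 (2014).

[19] R. Goodman and N. R. Wallach, *Symmetry, Representations, and Invariants* (Springer, 2009).

[20] G. Brassard, P. Høyer, M. Mosca, and A. Tapp, Contemp. Math. **305**, 53 (2002).

---

# Supplemental Materials

## SI. Techniques used in the proofs

In Secs. SI–SIII we assume $L\le q$, since otherwise (1) and (2) follow from $\operatorname{Var}f\le\sigma^2$.

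For scalar or vector-valued functions of $x$, write $\|\Phi\|^2=\mathbb E_x\|\Phi(x)\|^2$. Call a function *holomorphic* if it is a polynomial in the entries of the $W_i$ alone. Every intermediate state $\psi(x)$ of a forward-only network is holomorphic and has unit norm for each $x$. In particular, $\|g\psi\|=\|g\|$ for every scalar function $g$.

### A. Degrees

The group $U(q)$ acts on functions of one block by right translation. By the Peter–Weyl theorem, these functions split into orthogonal components labelled by integer highest weights $\kappa_1\ge\dots\ge\kappa_q$. Let $s$ be the sum of the positive entries of $\kappa$, and let $-r$ be the sum of the negative entries. We use three standard facts [19].

**(F1)** The representation $\kappa$ embeds in $(\mathbb C^q)^{\otimes s}\otimes(\overline{\mathbb C^q})^{\otimes r}$ as a space of *traceless* tensors: every contraction of an ordinary factor with a conjugate factor vanishes. Its matrix coefficients have degree $s$ in $W$ and $r$ in $\overline W$. Conversely, a polynomial of degree at most $L$ in each of $W$ and $\overline W$ has only components with $r,s\le L$.

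**(F2)** Let $E_{ab}$ denote the derived action of $|a\rangle\langle b|$. The Casimir operator $C=\sum_{a,b}E_{ab}^\dagger E_{ab}$ is independent of the orthonormal basis. On the component $\kappa$ it equals $\sum_a\kappa_a(\kappa_a+q+1-2a)$.

**(F3)** Complex conjugation maps each component onto the dual one, exchanging $r$ and $s$.

Let $\mathcal P$ be the finite-dimensional space of functions of $x$ with $r_i,s_i\le L$ in every block $i$. It is a tensor product over the blocks, and it contains $f$. We regard $r_i$, $s_i$ and $C_i$ as commuting operators on $\mathcal P$, and from now on write $r=\sum_ir_i$ and $s=\sum_is_i$. By (F2),
$$
C_i\le r_i^2+s_i^2+(q-1)(r_i+s_i)\le2q(r_i+s_i). \tag{S1}
$$

For an integer $k\ge1$, let $\mathcal G_k\subset\mathcal P$ be the subspace on which $s\le r$ and $k\le r<2k$. Let $f_k$ be the projection of $f$ onto $\mathcal G_k$. Since $f$ is real, (F3) gives
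$$
\big\|\mathbf 1[k\le\max(r,s)<2k]\,f\big\|^2\le2\|f_k\|^2. \tag{S2}
$$
The components with $r=s=0$ are the constants. By (F1), those with $\max(r,s)<k$ lie in $\mathcal D_k$.

### B. Frequencies along a random torus

For a unit vector $v\in\mathbb C^q$, consider the circle action $W_i\mapsto W_i\,e^{i\varphi|v\rangle\langle v|}$. Its generator $F_{i,v}=-i\,d/d\varphi$ acts on scalar and vector-valued functions and has integer eigenvalues, which we call *frequencies*. Put $P_{i,v}=\mathbf 1[F_{i,v}<0]$.

Choose an independent Haar-random orthonormal basis $\mathbf v_i$ of $\mathbb C^q$ for each block. These bases enter only the analysis, and $\mathbb E_{\mathbf v}$ denotes the average over them. For fixed bases, the operators $F_{i,v}$ with $v\in\mathbf v_i$ all commute. Define the total negative frequency by
$$
N=\sum_iN_i,\qquad N_i=\sum_{v\in\mathbf v_i}\max(0,-F_{i,v}).
$$

Along each circle, a holomorphic function $\chi$ is a polynomial in $e^{i\varphi}$, so its frequencies are nonnegative. Frequencies add under multiplication. For every scalar $g\in\mathcal P$ and every $\ell\ge0$, it follows that
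$$
\begin{aligned}
N\chi&=0,\\
P_{i,v}(g\chi)&=P_{i,v}\big((P_{i,v}g)\chi\big),\\
\mathbf 1[N>\ell](g\chi)&=\mathbf 1[N>\ell]\big((\mathbf 1[N>\ell]g)\chi\big).
\end{aligned}\tag{S3}
$$

**Lemma 1.** *On $\mathcal P$, the operator $N_i$ commutes with all $r_j$ and $s_j$, and*
$$
0\le N_i\le r_i,\qquad\mathbb E_{\mathbf v}(r_i-N_i)\le\frac Lq\,r_i .
$$

*Proof.* Since $N_i$ is a function of the group action, it preserves every irreducible subrepresentation. We can therefore evaluate it in the tensor model (F1).

In the product basis built from $\mathbf v_i$, let $n_v$ and $\bar n_v$ count the factors equal to $v$ and $\bar v$. Then $F_{i,v}=n_v-\bar n_v$ and $\sum_v\bar n_v=r_i$, so
$$
0\le r_i-N_i=\sum_v\min(n_v,\bar n_v)\le\sum_vn_v\bar n_v .
$$
The last operator is a sum of $r_is_i$ terms $\sum_v|v\rangle\langle v|\otimes|\bar v\rangle\langle\bar v|$, one for each pair of an ordinary and a conjugate factor. Each term has average $(I+|\Omega\rangle\langle\Omega|)/(q+1)$, where $|\Omega\rangle=\sum_a|a\rangle|\bar a\rangle$. The operator $|\Omega\rangle\langle\Omega|$ vanishes on traceless tensors. Hence $\mathbb E_{\mathbf v}(r_i-N_i)\le r_is_i/(q+1)\le Lr_i/q$. ∎

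**Lemma 2.** *Let $\psi$ be the final state. Suppose that every $g\in\mathcal G_k$ satisfies*
$$
\mathbb E_{\mathbf v}\big\|\mathbf 1[N=0](g\psi)\big\|^2\le\zeta\|g\|^2 .
$$
*Then $\|f_k\|^2\le\zeta\sigma^2$.*

*Proof.* The function $\chi=(O-\mathbb Ef)\psi$ is holomorphic and has norm $\sigma$. Since $f_k$ has mean zero, for every choice of bases
$$
\|f_k\|^2=\mathbb E_x\big[\overline{f_k}\,(f-\mathbb Ef)\big]=\langle f_k\psi,\chi\rangle\le\sigma\,\big\|\mathbf 1[N=0](f_k\psi)\big\| .
$$
Square and average over the bases. ∎

### C. The effect of an upload

We may regard every upload as controlled, since the control can be set to $|1\rangle$. Let $Q$ be an upload of block $i$, viewed as a unitary on vector-valued functions. Let $\Pi_{i,v}$ project its target onto $v$ and its control onto $|1\rangle$.

We have $Q(W_ie^{i\varphi|v\rangle\langle v|})=Q(W_i)\,e^{i\varphi\Pi_{i,v}}$, and hence $Q^\dagger F_{i,v}Q=F_{i,v}+\Pi_{i,v}$. The projectors $\Pi_{i,v}$ commute with all frequencies. Therefore
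$$
Q^\dagger NQ=N-X_i,\qquad X_i=\sum_{v\in\mathbf v_i}P_{i,v}\Pi_{i,v}. \tag{S4}
$$
The operator $X_i$ is a projector commuting with $N$. It represents the event that the upload removes one unit of negative frequency. Data-independent gates commute with $N$.

The next lemma is the main estimate.

**Lemma 3.** *Consider simultaneous uploads of a set $J$ of distinct blocks on disjoint qubits. Let $\psi$ be the state just before them. For every $g\in\mathcal P$,*
$$
\mathbb E_{\mathbf v}\Big\langle g\psi,\prod_{i\in J}X_i\,(g\psi)\Big\rangle\le\Big\langle g,\prod_{i\in J}\Gamma_i\,g\Big\rangle,
\qquad\Gamma_i=\frac{10r_i+8s_i}{q}.
$$

*Proof.* **Step 1: separating the network from $g$.** Expand each $X_i$ by (S4), and apply the second identity of (S3) in each block of $J$. Dropping the outer frequency projectors and the control projectors can only increase the norm. The left-hand side is thus at most
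$$
q^{|J|}\,\mathbb E_x\,\mathbb E_{v_J}\Big[\,|p_x(v_J)|^2\,\langle v_J|\rho(x)|v_J\rangle\Big],
\qquad p_x(v_J)=\Big(\prod_{i\in J}P_{i,v_i}\,g\Big)(x). \tag{S5}
$$
Here the $v_i$ are independent uniform unit vectors, $|v_J\rangle=\bigotimes_{i\in J}|v_i\rangle$, and $\rho(x)$ is the reduced state of the targets. The state $\rho(x)$ does not depend on $v_J$.

On $\mathcal P$, the projector $P_{i,v}$ is a fixed polynomial in $F_{i,v}$. So $p_x$ is smooth and invariant under the phase of each $v_i$.

**Step 2: an uncertainty inequality.** Let $p$ be a smooth phase-invariant function on the unit sphere of $\mathbb C^q$. Fix a unit vector $a$, and put
$$
\omega(v)=|\langle a|v\rangle|^2,\qquad A=\mathbb E\,\omega|p|^2,\qquad D=\mathbb E|\nabla p|^2 .
$$
The function $\omega-1/q$ is a spherical harmonic of degree two, with Laplace eigenvalue $4q$. Moreover, $|\nabla\omega|^2=4\omega(1-\omega)$. Integration by parts and Cauchy–Schwarz give
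$$
4q\Big(A-\frac1q\mathbb E|p|^2\Big)=\mathbb E\,\nabla\omega\cdot\nabla|p|^2\le4\sqrt{AD}\le2qA+\frac{2D}{q}.
$$
Hence $A\le2\,\mathbb E|p|^2/q+D/q^2$ for every $a$.

Let $w$ range over an orthonormal basis of $v^\perp$. Let $\partial_w$ and $\bar\partial_w$ be the Wirtinger derivatives in $\xi$ along $v\mapsto v+\xi w$. Then $|\nabla p|^2=2\sum_w(|\partial_wp|^2+|\bar\partial_wp|^2)$. Write $\{T_\alpha\}$ for the list consisting of the scalar $\sqrt{2/q}$ and the operators $(\sqrt2/q)\partial_w$ and $(\sqrt2/q)\bar\partial_w$. We have proved the matrix inequality
$$
\mathbb E_v\,|p(v)|^2\,|v\rangle\langle v|\;\le\;\Big(\mathbb E_v\sum_\alpha|T_\alpha p|^2\Big)\,I. \tag{S6}
$$

Tensoring with a positive operator preserves (S6), so we can apply it successively in each $v_i$. Since $\operatorname{tr}\rho(x)=1$, expression (S5) is at most
$$
\Big\langle g,\prod_{i\in J}\Gamma_i'\,g\Big\rangle,\qquad
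\Gamma_i'=q\,\mathbb E_v\sum_\alpha(T_\alpha P_{i,v})^\dagger(T_\alpha P_{i,v}). \tag{S7}
$$
Here $T_\alpha$ differentiates the operator $P_{i,v}$ with respect to $v$.

**Step 3: differentiating the projector.** Fix $i$ and omit it from the notation. Rotating $v$ by a unitary conjugates $P_v$ by the corresponding right translation. Using the unitary $\exp(\xi|w\rangle\langle v|-\bar\xi|v\rangle\langle w|)$, we obtain
$$
\partial_wP_v=[E_{wv},P_v],\qquad\bar\partial_wP_v=-[E_{vw},P_v].
$$
The operator $E_{wv}$ lowers $F_v$ by one, and $E_{vw}$ raises it by one. Thus
$$
\partial_wP_v=-E_{wv}\mathbf 1[F_v=0],\qquad\bar\partial_wP_v=-E_{vw}\mathbf 1[F_v=-1].
$$
Both $E_{wv}^\dagger E_{wv}$ and $E_{vw}^\dagger E_{vw}$ commute with $F_v$, so the indicators can be dropped in (S7).

Now write $\mathbb E_v=q^{-1}\mathbb E_{\mathbf v}\sum_{v\in\mathbf v_i}$, and use $\sum_{v\in\mathbf v_i}P_v\le N_i\le r_i$. With (F2) and (S1), this gives
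$$
\Gamma_i'\le2\,\mathbb E_vP_v+\frac2q\,\mathbb E_v\sum_w\big(E_{wv}^\dagger E_{wv}+E_{vw}^\dagger E_{vw}\big)\le\frac{2r_i}{q}+\frac{4C_i}{q^2}\le\Gamma_i .
$$
These positive operators act on different tensor factors of $\mathcal P$, so the inequalities multiply. ∎

Since $s\le r$ on $\mathcal G_k$, on that subspace we have
$$
\sum_i\Gamma_i\le\frac{18r}{q}\le\frac{36k}{q}. \tag{S8}
$$

## SII. Proof of Theorem 1: Arbitrary networks

Let $g\in\mathcal G_k$, let $\psi$ be the final state, and put $R=\langle g,rg\rangle$. Then $R\le2k\|g\|^2$.

### A. Most of the negative frequency survives

Multiply the state of the network by $g$, and follow the expectation of $N$ through the circuit. The initial state is constant, so the initial value is $\langle g,Ng\rangle$. By Lemma 1, its average over the bases is at least $(1-L/q)R$.

By (S4) and Lemma 3, an upload of block $i$ lowers this average by at most $\langle g,\Gamma_ig\rangle$. Each block is uploaded at most $L$ times. Summing and using (S8),
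$$
\mathbb E_{\mathbf v}\langle g\psi,N(g\psi)\rangle\ge\Big(1-\frac{19L}{q}\Big)R. \tag{S9}
$$

### B. Complete removal is unlikely

Fix the bases, and put $z=\|\mathbf 1[N=0](g\psi)\|^2$ and $g_{>\ell}=\mathbf 1[r>\ell]g$. By Lemma 1, the function $g-g_{>\ell}$ lies in the subspace $N\le\ell$. By (S3), for every integer $\ell\ge0$,
$$
\|\mathbf 1[N>\ell](g\psi)\|^2=\|\mathbf 1[N>\ell](g_{>\ell}\psi)\|^2\le\|g_{>\ell}\|^2 .
$$
For $0\le\ell<k$ we have $g_{>\ell}=g$, and the stronger bound
$$
\|\mathbf 1[N>\ell](g\psi)\|^2\le\|g\psi\|^2-z=\|g_{>\ell}\|^2-z .
$$
Summing over all $\ell\ge0$ gives $\langle g\psi,N(g\psi)\rangle\le R-kz$. Comparison with (S9) yields
$$
\mathbb E_{\mathbf v}z\le\frac{19L}{q}\cdot\frac Rk\le\frac{38L}{q}\|g\|^2 .
$$
By Lemma 2,
$$
\|f_k\|^2\le\frac{38L}{q}\,\sigma^2\qquad\text{for every }k\ge1. \tag{S10}
$$

On $\mathcal P$ we have $\max(r,s)\le BL$. There are at most $\log_2(2BL)$ powers of two $k\le BL$. Summing (S2) over them and applying (S10) proves (1). ∎

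## SIII. Proof of Theorem 2: Layered networks

If $q<800L$, the coefficient in (2) exceeds one and there is nothing to prove. Assume $q\ge800L$, and put $\delta=200L/q\le1/4$. Let $g\in\mathcal G_k$ have norm one.

### A. The initial negative frequency

The operator $d_i=r_i-N_i$ has spectrum in $[0,L]$. For $\mu>0$, convexity gives $e^{\mu d_i}\le1+(e^{\mu L}-1)d_i/L$. By Lemma 1,
$$
\mathbb E_{\mathbf v}e^{\mu d_i}\le\exp(e^{\mu L}r_i/q).
$$
The bases are independent and the blocks are different tensor factors. Hence $\mathbb E_{\mathbf v}e^{\mu(r-N)}\le\exp(e^{\mu L}r/q)$.

On $\mathcal G_k$, the event $N<k/2$ implies $r-N>r/2$. Choose $e^{\mu L}=q/(2L)$ and apply Markov's inequality on each eigenspace of $r$. The resulting bound is $(2eL/q)^{r/(2L)}$, so
$$
\mathbb E_{\mathbf v}\|\mathbf 1[N<k/2]g\|^2\le\delta^{k/(2L)}. \tag{S11}
$$

### B. The loss in one layer

Put $t=\lceil k/(2L)\rceil$. For a given layer, let $X=\sum_iX_i$ be the sum of its projectors (S4). These commute with one another and with $N$. Conjugation by the layer takes $N$ to $N-X$, and
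$$
\mathbf 1[X\ge t]\le\sum_{|J|=t}\prod_{i\in J}X_i .
$$
Let $\psi'$ be the state entering the layer. Lemma 3, (S8) and $t!\ge(t/e)^t$ give
$$
\mathbb E_{\mathbf v}\|\mathbf 1[X\ge t](g\psi')\|^2\le\frac{(36k/q)^t}{t!}\le\Big(\frac{72eL}{q}\Big)^t\le\delta^{k/(2L)}. \tag{S12}
$$

### C. Summing over layers and degrees

Set $b_j=(L-j)(t-1)$, so that $b_0<k/2$ and $b_L=0$. Let $\psi_j$ be the state after layer $j$, with $\psi_0$ the initial state, and put
$$
\pi_j=\mathbb E_{\mathbf v}\|\mathbf 1[N\le b_j](g\psi_j)\|^2 .
$$
Since $N$ and $X$ commute,
$$
\mathbf 1[N-X\le b_j]\le\mathbf 1[N\le b_{j-1}]+\mathbf 1[X\ge t].
$$
Data-independent gates commute with $N$, so (S12) gives $\pi_j\le\pi_{j-1}+\delta^{k/(2L)}$. With (S11), we get $\pi_L\le2L\,\delta^{k/(2L)}$. By Lemma 2,
$$
\|f_k\|^2\le2L\,\delta^{k/(2L)}\sigma^2 .
$$

If $k\ge2L$, then $\delta^{k/(2L)}\le1/4$. Summing (S2) over $k,2k,4k,\dots$ gives
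$$
\|\mathbf 1[\max(r,s)\ge k]f\|^2\le4L\sigma^2\sum_{a\ge0}\delta^{2^ak/(2L)}\le6L\,\delta^{k/(2L)}\sigma^2. \tag{S13}
$$
This proves (3).

For (2), let $k_*$ be the least power of two with $k_*\ge2L^2$. By (S13), the components with $\max(r,s)\ge k_*$ contribute at most
$$
6L\delta^L\sigma^2\le6\delta\sigma^2=1200L\sigma^2/q .
$$
There are $\log_2k_*\le2\log_2(2L)$ dyadic ranges below $k_*$. By (S2) and (S10), each contributes at most $76L\sigma^2/q$. The total is at most $1352\,L\log_2(2L)\,\sigma^2/q$. ∎

## SIV. Proof of the Corollary

**Part 1.** The covariance bound is Cauchy–Schwarz. A $\pm1$ prediction with conditional mean $f$ agrees with a balanced label $y$ with probability $(1+\operatorname{Cov}(f,y))/2$.

**Part 2.** By the parameter-shift rule, $\partial_\lambda f$ is half the difference of the outputs at $\theta_\lambda\pm\pi/2$. Hence $|\partial_\lambda f|\le1$, and the triangle inequality gives $\operatorname{Var}\partial_\lambda f\le\eta$.

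Write $\nabla_\theta f=a+\xi(x)$ with $\mathbb E\xi=0$, and put $V=\mathbb E|\xi|^2$. Then $V\le\Lambda\eta$ and $|a|^2+V\le\Lambda$. For independent inputs,
$$
\operatorname{Var}K=2\,\mathbb E(a\cdot\xi)^2+\mathbb E\big(\xi(x)\cdot\xi(x')\big)^2\le2|a|^2V+V^2\le2\Lambda^2\eta .
$$
Chebyshev's inequality gives the first claim.

The trace of $\mathcal K$ is $|a|^2+V$. Its largest eigenvalue is at least $\langle1,\mathcal K1\rangle=|a|^2$, so the others sum to at most $V$.

The trace of $\mathcal K$ on $\mathcal D_k^\perp$ equals $\sum_\lambda\operatorname{dist}(\partial_\lambda f,\mathcal D_k)^2$. Applying (3) to the shifted outputs gives the last claim.

**Part 3.** The claim is trivial if $S=0$. Otherwise, run the network $S$ times, and let $Y$ be the mean outcome minus $\mathbb Ef$. This is a forward-only network with $SL$ uploads, and its coefficient in (1) is at most $1/2$.

Put $h_\mu(x)=\mathbb E[e^{\mu Y}\mid x]$ and $M(\mu)=\mathbb Eh_\mu$. Theorem 1 for the observable $e^{\mu Y}$ gives
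$$
2\,\mathbb Eh_\mu^2\le M(2\mu)+M(\mu)^2 .
$$
Hoeffding's lemma and Jensen's inequality give $h_{2\mu}\le e^{2\mu^2/S}h_\mu^2$. Therefore $(2e^{-2\mu^2/S}-1)M(2\mu)\le M(\mu)^2$. For $\mu^2\le S/8$, this implies
$$
\ln M(2\mu)\le2\ln M(\mu)+8\mu^2/S .
$$
Iterating and using $\mathbb EY=0$ gives $\ln M(\mu)\le4\mu^2/S=1$ at $\mu=\pm\sqrt S/2$. Since $\mathbb Ee^{\mu(f-\mathbb Ef)}\le M(\mu)$, Markov's inequality finishes the proof. ∎

**Imperfect expressibility.** Let $\bar f$ be the Haar mean of $f$, and let $o_1,o_2$ be the outcomes of two runs. The variable $(o_1-\bar f)(o_2-\bar f)$ has conditional mean $(f-\bar f)^2$ and lies in an interval of length at most four. Its mean therefore changes by at most $4\mathcal M$ between the two distributions. This gives $\operatorname{Var}f\le\eta+4\mathcal M$.

## SV. Proof of Theorem 3: Sharpness and inverse uploads

Let $Z$ be the Pauli operator on the first qubit of a block, and put $z=\langle0|W^\dagger ZW|0\rangle$. The variable $z$ is symmetric, with
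$$
\mathbb Ez^2=\frac1{q+1},\qquad\mathbb Ez^4=\frac3{(q+1)(q+3)} .
$$
By the Paley–Zygmund and Markov inequalities, the event $\mathcal E=\{1/4\le(q+1)z^2\le16\}$ has probability at least $3/16-3/256>1/6$.

### A. Repeated measurements

We may assume $L\le q$. Measure $Z$ on $L$ successive copies of $W|0\rangle$, obtaining outcomes $o_j=\pm1$. Output $\sin(a\sum_jo_j)$, where $a=1/(4\sqrt L)$. Then
$$
f=\operatorname{Im}(\cos a+iz\sin a)^L ,
$$
which is odd in $z$ and so has mean zero.

The complex power has modulus at least $\cos^La\ge31/32$. On $\mathcal E$, the absolute value $L\arctan(|z|\tan a)$ of its argument lies between $\frac1{16}\sqrt{L/(q+1)}$ and $\pi/2$. Hence $\operatorname{Var}f\ge cL/q$, which proves (a).

### B. The upper bound with inverses

By (F2), $C_i\ge q$ on every nontrivial component. Let $H$ be Hermitian with unit Hilbert–Schmidt norm. Each use of $W_i$ or $W_i^\dagger$ contributes at most $2$ to the derivative of $f$ along $W_ie^{i\varphi H}$. Hence $\sum_{a,b}|E_{ab}f|^2\le4L^2$ pointwise in each block, and
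$$
\operatorname{Var}f\le\frac1q\sum_i\langle f,C_if\rangle\le\frac{4BL^2}{q}.
$$

### C. The echo network

For odd $h$, amplitude amplification [20] gives a circuit $A$ with $h$ uses of $W$ and $W^\dagger$ such that
$$
u:=\langle0|A^\dagger ZA|0\rangle=\pm\sin(h\arcsin z).
$$
For $h=1$, it is $A=W$. Write $A^\dagger ZA|0\rangle=u|0\rangle+\sqrt{1-u^2}\,|{\perp}\rangle$.

Prepare a control qubit in $|+\rangle$ and $b\le B$ registers in $|0\rangle$. On register $i$, perform four steps:

1. Apply $A_i$.
2. Apply $e^{iaZ_{\rm c}\otimes Z}$, where $Z_{\rm c}$ acts on the control.
3. Apply $A_i^\dagger$.
4. If $Z_{\rm c}=-1$, apply $2|0\rangle\langle0|-I$.

In the branch $Z_{\rm c}=\pm1$, the register ends in
$$
|\phi_\pm\rangle=(\cos a\pm iu\sin a)|0\rangle+i\sin a\sqrt{1-u^2}\,|{\perp}\rangle .
$$
The overlap of the two branches satisfies
$$
\gamma:=\langle\phi_-|\phi_+\rangle=1-2u^2\sin^2a+iu\sin2a,\qquad|\gamma|^2=1-4u^2(1-u^2)\sin^4a .
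$$
Measuring the Pauli $Y$ operator on the control gives $f=\pm\operatorname{Im}\prod_{i\le b}\gamma_i$. Each block is used $2h$ times. For $h=1$, the uses form one forward layer and one inverse layer.

Put $\nu=\mathbb Eu^2$ and $\alpha=\mathbb E|\gamma|^2$. Since $u$ is symmetric, $\mathbb Ef=0$ and $\beta:=\mathbb E\gamma^2=\alpha-2\nu\sin^22a$. Therefore
$$
\operatorname{Var}f=\tfrac12(\alpha^b-\beta^b). \tag{S14}
$$

**Lower bound in (b).** Take $a=\pi/4$. Let $h$ be the largest odd integer not exceeding $\max\{1,\min(L/2,\sqrt q/4)\}$, so that $2h\le L$.

Since $|u|\le h|z|$, we have $\nu\le1/3$. If $h=1$, then $\nu=1/(q+1)$. If $h>1$, then on $\mathcal E$ we have $h|z|\le1$, and hence $|u|\ge2h|z|/\pi$. In both cases $\nu\ge c'\min\{1,L^2/q\}$ for an absolute constant $c'>0$.

Take $b=\min\{B,\lceil1/(6\nu)\rceil\}$. We have $\beta\ge1-3\nu\ge0$, so $\beta^{b-1}\ge1/2$. By (S14),
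$$
\operatorname{Var}f\ge b\nu\beta^{b-1}\ge\min\{B\nu/2,\;1/12\},
$$
which proves (b).

**Part (c).** Take $h=1$, $b=B$ and $\sin^4a=1/B$. Then $\alpha\ge1-1/B$, so $\alpha^B\ge1/4$ for $B\ge2$. Also $B\nu\sin^22a\to\infty$, so $\beta^B\to0$. By (S14), $\|f\|^2\ge1/8-o(1)$.

Expand $\prod_i\gamma_i$ by writing $\gamma_i=\mathbb E\gamma+(\gamma_i-\mathbb E\gamma)$. The terms are orthogonal. Those with fewer than $2k$ centred factors have total squared norm
$$
\alpha^B\Pr[\operatorname{Bin}(B,p)<2k],\qquad p=\mathbb E|\gamma-\mathbb E\gamma|^2/\alpha\ge\nu\sin^22a .
$$
This tends to zero because $Bp\to\infty$.

Every monomial in $\mathcal D_k$ involves fewer than $2k$ blocks, so the remaining terms are orthogonal to $\mathcal D_k$. The same holds for the conjugate product. The projection of $f$ onto $\mathcal D_k$ therefore has norm $o(1)$, which proves (c). ∎
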